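# Adaptive Passive-Aggressive Thresholds: A Counterexample and a Short Proof of a Corrected Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The APAS algorithm of Shi, Ying and Palomar (2024) learns the threshold of passive-aggressive regression online, and their main theorem asserts that its regret is at most $2\sqrt{D^3G^2/\nu}\,\sqrt T$. We show that this theorem is false as stated: APAS has linear regret on a one-dimensional data stream of period two. Changing the step sizes cannot help, because every deterministic rule that fixes the threshold before seeing the current example can be forced into linear regret. We then prove the asserted inequality, under the same assumptions and with the smaller bound $G(D-\nu)\sqrt{2T}$, for a modified rule that reads the current residual first. This rule is deterministic and uses one proximal step per round. The proof consists of one identity and the elementary estimate for gradient descent on $[0,1]$, with no case analysis. We also give a valid bound for the unmodified algorithm.

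## 1 Introduction

In online learning, decisions are made one at a time and are compared afterwards with the best fixed decision. When the losses are convex and Lipschitz on a bounded convex domain, projected gradient descent keeps the total difference, called the regret, of order $\sqrt T$ (Zinkevich, 2003).

A standard online method for regression is the Passive-Aggressive (PA) algorithm of Crammer et al. (2006), which corrects its weights only when the residual exceeds a threshold. Shi, Ying and Palomar (2024), cited below as SYP, added a proximal step that accounts for side information and proposed to learn the threshold by gradient steps. The resulting losses are not convex. Theorem 2 of SYP states that their algorithm, APAS, nevertheless has regret $O(\sqrt T)$.

Our aim was a simpler proof of that theorem. **The statement is false, so it cannot be proved as written.** We keep its assumptions, losses and definition of regret, and change the rule that selects the threshold. The results are as follows:

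- **Counterexamples:** APAS has regret at least $3T/2$ on a fixed periodic stream (Theorem 5). No deterministic rule that commits to its threshold in advance guarantees sublinear regret (Proposition 6). We know of no earlier correction.
- **Corrected regret bound:** A rule that uses the current residual satisfies the asserted inequality for every $T\ge1$, with a constant that stays bounded as $\nu\to0$ (Theorem 2). Appendix A contains the whole proof, which uses no lemma of SYP.
- **Efficient algorithm:** A version that stores only $\lceil\sqrt T\rceil$ numbers also satisfies the asserted inequality (Proposition 1).
- **Guarantees under the original timing:** A randomized rule satisfies the inequality in expectation (Proposition 3). APAS itself satisfies it when the clipped residuals have total variation at most $\nu$ (Proposition 4).

**Notation:** Vectors in $\mathbb R^N$ are bold. We write $a\wedge b=\min\{a,b\}$ and $[a]_+=\max\{a,0\}$. The projection onto a closed convex set $K$ is $\Pi_K$, and $\mathbb 1\{\cdot\}$ is an indicator. Thresholds lie in $\mathcal D=[\nu,D]$, which has length $L=D-\nu$. We exclude the trivial case $L=0$.

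## 2 Preliminaries

### 2.1 Online Learning

In round $t$, the learner selects $\varepsilon_t\in\mathcal D$ and pays $f_t(\varepsilon_t)$. Its regret is

$$R_T=\sum_{t=1}^T f_t(\varepsilon_t)-\min_{u\in\mathcal D}\sum_{t=1}^T f_t(u).$$

The function $f_t$ may depend on earlier decisions. As in SYP, both sums use the functions that arise in the actual run.

### 2.2 Passive-Aggressive Method with Side Information

Let $\mathcal W\subseteq\mathbb R^N$ be closed and convex, and let $\lambda>0$. Round $t$ supplies an example $(\mathbf x_t,y_t)$ and a proper lower semicontinuous convex function $h_t$ that is finite somewhere on $\mathcal W$. Given the current weight $\mathbf w_t$, put

$$r_t=|\mathbf w_t^{\mathsf T}\mathbf x_t-y_t|,\qquad \zeta_t=\Pi_{\mathcal D}[r_t],\qquad \mathbf d_t=\frac{\operatorname{sign}(y_t-\mathbf w_t^{\mathsf T}\mathbf x_t)\,\mathbf x_t}{\|\mathbf x_t\|_2^2+c}.$$

Here $c=0$ for PA, which requires $\mathbf x_t\ne\mathbf 0$, and $c=1/(2C)$ for PA-II with aggressiveness $C>0$. The PA step and the loss of a threshold $\varepsilon$ are

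$$\widehat{\mathbf w}_{t+1}(\varepsilon)=\mathbf w_t+[r_t-\varepsilon]_+\mathbf d_t,\qquad f_t(\varepsilon)=\min_{\mathbf w\in\mathcal W}\Big\{h_t(\mathbf w)+\frac1{2\lambda}\|\mathbf w-\widehat{\mathbf w}_{t+1}(\varepsilon)\|_2^2\Big\}.\tag{1}$$

The minimizer is denoted $\mathbf w_{t+1}(\varepsilon)$, and the next weight is $\mathbf w_{t+1}=\mathbf w_{t+1}(\varepsilon_t)$.

As a function of $\widehat{\mathbf w}$, the minimum in (1) is a Moreau envelope. It is therefore convex and continuously differentiable, with gradient $(\widehat{\mathbf w}-\mathbf w^*)/\lambda$, where $\mathbf w^*$ is the minimizer (Moreau, 1965). The map $\widehat{\mathbf w}_{t+1}(\cdot)$ is affine on $[\nu,\zeta_t]$ and constant on $[\zeta_t,D]$. Hence

$$f_t\text{ is convex on }[\nu,\zeta_t],\qquad f_t(u)=f_t(u\wedge\zeta_t)\quad\text{for all }u\in\mathcal D.\tag{2}$$

We write $f_t'$ for the derivative of the restriction to $[\nu,\zeta_t]$, taken one-sided at the endpoints. If $\zeta_t=\nu$, we set $f_t'=0$. Otherwise the chain rule gives

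$$f_t'(\varepsilon)=\lambda^{-1}\mathbf d_t^{\mathsf T}\big(\mathbf w_{t+1}(\varepsilon)-\widehat{\mathbf w}_{t+1}(\varepsilon)\big).\tag{3}$$

### 2.3 APAS and Its Published Bound

We work under the two assumptions of SYP.

**Assumption 1.** *The endpoints of $\mathcal D$ satisfy $0<\nu<D<\infty$.*

**Assumption 2.** *Every subderivative of every $f_t$ on $\mathcal D$ has absolute value at most $G$, where $G>0$.*

In particular, $|f_t'|\le G$ and $f_t$ is $G$-Lipschitz. APAS starts from any $\varepsilon_1\in\mathcal D$ and sets

$$\varepsilon_{t+1}=\Pi_{\mathcal D}[\varepsilon_t-\eta_t\tilde g_t],\qquad \eta_t=\frac{\zeta_t\sqrt D}{G\sqrt{\nu t}},\qquad \tilde g_t=\begin{cases}f_t'(\varepsilon_t)&\varepsilon_t<\zeta_t,\\ [f_t'(\zeta_t)]_+&\varepsilon_t\ge\zeta_t.\end{cases}\tag{4}$$

Theorem 2 of SYP asserts that under these assumptions rule (4) gives, for all $T\geq 1$,

$$R_T\le2B\sqrt T,\qquad\text{where } B=\sqrt{D^3G^2/\nu}.\tag{5}$$

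Note that $GL\le GD\le B$.

## 3 Proposed Method

This section replaces (4) by a rule for which (5) is true. The weight update (1) is unchanged.

### 3.1 Layered Representation

By (2), the losses fail to be convex only because of the truncation $u\wedge\zeta_t$. Truncation is linear in the indicator function of $[\nu,u]$:

$$u\wedge\zeta_t=\nu+\int_\nu^{\zeta_t}\mathbb 1\{s\le u\}\,ds.\tag{6}$$

We therefore learn this indicator. At each level $s\in\mathcal D$, we keep an estimate $p_t(s)\in[0,1]$ of $\mathbb 1\{s\le u\}$. No monotonicity in $s$ is imposed.

Both ingredients have precedents. Chen, Gao and Pang (2018) convexify stochastic programs with truncated decisions by optimizing over functions of the truncation level. Learning a function of one variable through its derivative, with indicators of intervals as features, appears in online prediction (Faber and Mycielski, 1991; Kimber and Long, 1995; Cesa-Bianchi, Long and Warmuth, 1996). We apply these ideas to the losses (1).

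### 3.2 Adaptive Threshold

Substituting $p_t$ for the indicator in (6) gives the threshold

$$\varepsilon_t=\nu+\int_\nu^{\zeta_t}p_t(s)\,ds\ \in[\nu,\zeta_t].\tag{7}$$

Every level that contributed then takes a gradient step. With $g_t=f_t'(\varepsilon_t)$,

$$p_{t+1}(s)=\Pi_{[0,1]}\big[p_t(s)-\alpha_t g_t\mathbb 1\{s\le\zeta_t\}\big],\qquad \alpha_t=\frac1{G\sqrt{2t}}.\tag{8}$$

**Algorithm 1** Layered Threshold Selection

1. **Input:** $\lambda$, $\mathcal D$, $G$ and $\mathbf w_1\in\mathcal W$. Set $p_1\equiv1/2$.
2. **For** $t=1,2,\dots$:
   - Read $(\mathbf x_t,y_t)$, compute $\zeta_t$, and choose $\varepsilon_t$ by (7).
   - Compute $\mathbf w_{t+1}$ by (1) and $g_t$ by (3), taking $g_t=0$ if $\zeta_t=\nu$.
   - Compute $p_{t+1}$ by (8).

Unlike (4), rule (7) uses $\zeta_t$ to choose $\varepsilon_t$. This requires no future data. The threshold is first needed in the PA step, which already uses $r_t$, and it affects only the predictions from round $t+1$ onward.

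A learner that also inspected $h_t$ could minimize $f_t$ outright and obtain $R_T\le0$, at the cost of optimizing over the threshold in every round. Algorithm 1, like APAS, uses a single derivative obtained after the threshold is chosen.

### 3.3 Efficient Algorithm

The function $p_t$ is a step function with breakpoints among $\zeta_1,\dots,\zeta_{t-1}$. Thus (7) and (8) can be evaluated exactly in $O(t)$ operations. To reduce this cost, divide $\mathcal D$ into $m$ equal consecutive intervals, and let $b_{t,j}\in[0,1]$ be the fraction of the $j$th interval that lies below $\zeta_t$. Starting from $p_{1,j}=1/2$, use

$$\varepsilon_t=\nu+\frac Lm\sum_{j=1}^m b_{t,j}p_{t,j},\qquad p_{t+1,j}=\Pi_{[0,1]}[p_{t,j}-\alpha_tg_tb_{t,j}].\tag{9}$$

This takes $O(m)$ operations per round in addition to the weight update. Appendix B proves the following guarantee.

**Proposition 1.** *Under Assumptions 1 and 2, rule (9) satisfies $R_T\le GL\big(\sqrt{2T}+T/(2m)\big)$. In particular, (5) holds whenever $m\ge\sqrt T$.*

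### 3.4 Regret Analysis

For general non-convex Lipschitz losses, deterministic learners can be forced into linear regret (Suggala and Netrapalli, 2020, Proposition 1). Known positive results randomize, either by exponential weights on a continuum (Maillard and Munos, 2010; Krichene et al., 2015) or by perturbing the leader with an optimization oracle (Suggala and Netrapalli, 2020). For losses of the form (2), knowing the single number $\zeta_t$ removes the need for randomization. This gives the corrected theorem.

**Theorem 2.** *Under Assumptions 1 and 2, for every data sequence and every $T\ge1$, Algorithm 1 satisfies*

$$R_T\le G(D-\nu)\sqrt{2T}\le2\sqrt{\frac{D^3G^2}{\nu}}\,\sqrt T.$$

The proof is in Appendix A. If the threshold must be chosen before the example arrives, the same bound holds in expectation.

**Proposition 3.** *Under Assumptions 1 and 2, there is a randomized rule that chooses $\varepsilon_t$ from $f_1,\dots,f_{t-1}$ and a fresh random draw, and satisfies $\mathbb E R_T\le GL\sqrt{2T}$ for all $T\geq 1$. The data of round $t$ may depend on the past, but not on the draw of round $t$.*

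The rate in Proposition 3 is already known from Suggala and Netrapalli (2020). Appendix C gives a direct proof with the stated constant. Our last positive result, proved in Appendix D, concerns APAS without any modification.

**Proposition 4.** *Let $V_T=\sum_{t=2}^T|\zeta_t-\zeta_{t-1}|$. Under Assumptions 1 and 2, rule (4) satisfies*

$$R_T\le\Big(\frac32+\frac{V_T}{2\nu}\Big)B\sqrt T.$$

*In particular, (5) holds for APAS whenever $V_T\le\nu$.*

## 4 Counterexamples

We exhibit two separate obstructions to the published statement. Both are verified in Appendix E. They concern the worst-case guarantee and do not bear on the empirical findings of SYP.

### 4.1 A Periodic Data Stream

Use the PA step with $N=1$, $\mathcal W=[0,10]$, $\lambda=1$, $\mathcal D=[1,4]$, $w_1=0$ and $x_t=1$ for all $t$. The targets and side information alternate as in Table 1.

| Round | $y_t$ | $h_t(w)$ | $w_t$ | $\zeta_t$ | $f_t(\varepsilon)$ |
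|---|---|---|---|---|---|
| $t$ odd | $4$ | $11(10-w)$ | $0$ | $4$ | $\frac12(6+\varepsilon)^2$ |
| $t$ even | $12$ | $11w$ | $10$ | $2$ | $\frac12\big(12-(\varepsilon\wedge2)\big)^2$ |

Table 1: The data $y_t,h_t$ and the weights, clipped residuals and losses that they produce.

**Theorem 5.** *This instance satisfies Assumptions 1 and 2 with any $G\ge11$. APAS started at $\varepsilon_1=1$ has $R_T\ge3T/2$ for every even $T$. If $G=11$, the same holds for every $\varepsilon_1\in\mathcal D$.*

For $G=11$, the right side of (5) is $176\sqrt T$. At $T=14400$ this equals $21120$, while the regret is at least $21600$.

The cause is the factor $\zeta_t$ in the step size. It gives odd rounds twice the weight of even rounds and keeps APAS near $1$. Regret weights all rounds equally, and for even $T$ the best threshold is $\varepsilon^\star=2$.

The example also locates the error in the published proof. With $\Delta_t=1/\eta_t-1/\eta_{t-1}$, Proposition 4 of SYP specializes here to

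$$\tfrac12(\varepsilon_t^2-4\varepsilon_t)\Delta_t\le8\Delta_t.$$

For odd $t\ge3$, we have $\Delta_t=G(\sqrt t-2\sqrt{t-1})/8<0$. The left side is then nonnegative and the right side is negative.

### 4.2 Arbitrary Deterministic Rules

The losses in Table 1 happen to be convex, so ordinary step sizes would handle them. The next result rules out such a repair in general. It is the analogue, for the losses (1), of the lower bound of Suggala and Netrapalli cited in Section 3.4.

**Proposition 6.** *Fix $0<\nu<D$, $G>0$, $\lambda>0$, and either PA or PA-II. For every deterministic rule that chooses $\varepsilon_t$ from the data of earlier rounds, there is a data sequence satisfying Assumptions 1 and 2 on which $R_T\ge GLT/6$ for all $T\geq 1$.*

A true version of (5) under Assumptions 1 and 2 must therefore use information from the current round, as Theorem 2 does, or randomize, as Proposition 3 does.

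## 5 Conclusions

The published regret bound for APAS is false, and no deterministic threshold rule with the same timing can satisfy it. Once the threshold may depend on the residual that the PA step already uses, identity (6) reduces the problem to gradient descent on $[0,1]$. This gives a short proof of the intended inequality with a better constant. The price is a larger state, which can be limited to $\lceil\sqrt T\rceil$ numbers for a known horizon while still meeting (5).

# Appendix

Appendix A proves the corrected theorem. Appendices B–D prove the other upper bounds, and Appendix E verifies the counterexamples.

## A Proof of Theorem 2

We use the gradient descent estimate of Zinkevich (2003), reproved in Appendix A.1. Only the case $K=[0,1]$ is needed for Theorem 2.

**Proposition 7.** *Let $K$ be a closed convex set of diameter at most $1$ in a Hilbert space. Suppose that $p_1\in K$, $\|a_t\|\le G$ and $p_{t+1}=\Pi_K[p_t-\alpha_ta_t]$, where $\alpha_t=1/(G\sqrt{2t})$. Then every $p\in K$ satisfies*

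$$\sum_{t=1}^T\langle a_t,p_t-p\rangle\le G\sqrt{2T}.$$

*Proof of Theorem 2.* Fix $u\in\mathcal D$ and put $a_t(s)=g_t\mathbb 1\{s\le\zeta_t\}$. Both $\varepsilon_t$ and $u\wedge\zeta_t$ lie in $[\nu,\zeta_t]$, where $f_t$ is convex. Hence (2), (6) and (7) give

$$f_t(\varepsilon_t)-f_t(u)\le g_t\big(\varepsilon_t-(u\wedge\zeta_t)\big)=\int_\nu^D a_t(s)\big(p_t(s)-\mathbb 1\{s\le u\}\big)\,ds.$$

Sum over $t$. For each fixed $s$, update (8) is the iteration of Proposition 7 on $[0,1]$, so the summed integrand is at most $G\sqrt{2T}$. Integrating gives $R_T\le GL\sqrt{2T}$, which is at most $2B\sqrt T$. □

### A.1 Proof of Proposition 7

*Proof.* Let $\delta_t=\|p_t-p\|^2\in[0,1]$. Projection onto $K$ does not increase the distance to $p$, so

$$\delta_{t+1}\le\delta_t-2\alpha_t\langle a_t,p_t-p\rangle+\alpha_t^2G^2.$$

Set $1/\alpha_0=0$. Since $1/\alpha_t$ is increasing and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$,

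$$\sum_{t=1}^T\langle a_t,p_t-p\rangle\le\sum_{t=1}^T\frac{\delta_t}2\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)+\frac{G^2}2\sum_{t=1}^T\alpha_t\le\frac1{2\alpha_T}+G\sqrt{\frac T2}=G\sqrt{2T}.\qquad\square$$

## B Proof of Proposition 1

*Proof.* Rule (9) gives $\varepsilon_t\in[\nu,\zeta_t]$. A grid point $u=\nu+kL/m$, with $0\le k\le m$, satisfies $u\wedge\zeta_t=\nu+\frac Lm\sum_{j\le k}b_{t,j}$. Therefore, by (2),

$$f_t(\varepsilon_t)-f_t(u)\le\frac Lm\sum_{j=1}^m g_tb_{t,j}\big(p_{t,j}-\mathbb 1\{j\le k\}\big).$$

Applying Proposition 7 for each $j$ bounds the sum over $t$ by $GL\sqrt{2T}$. Every point of $\mathcal D$ is within $L/(2m)$ of the grid, so passing to an arbitrary comparator adds at most $GLT/(2m)$. The last assertion follows from $\sqrt2+\frac12<2$ and $GL\le B$. □

## C Proof of Proposition 3

We use threshold rounding, as in submodular minimization (Hazan and Kale, 2012; Bach, 2019). This rule needs the whole function $f_t'$ after each round.

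*Proof.* In $L^2(\mathcal D,ds/L)$, let $K$ be the set of nonincreasing functions with values in $[0,1]$. It is closed and convex, has diameter $1$, and contains $e_u=\mathbb 1\{\,\cdot\le u\}$ for each $u\in\mathcal D$. Extend $f_t'$ by zero beyond $\zeta_t$. Then $\|f_t'\|\le G$ and

$$f_t(u)=f_t(\nu)+L\langle f_t',e_u\rangle.$$

Set $q_1\equiv1/2$ and $q_{t+1}=\Pi_K[q_t-\alpha_tf_t']$. In round $t$, draw $U_t$ uniformly from $[0,1]$, and let $\varepsilon_t-\nu$ be the length of $\{s:q_t(s)>U_t\}$. Since $q_t$ is nonincreasing, $e_{\varepsilon_t}=\mathbb 1\{q_t>U_t\}$ almost everywhere. Its mean, conditional on the past and on the data of round $t$, is therefore $q_t$.

On every sample path, Proposition 7 gives

$$R_T\le L\sum_{t=1}^T\langle f_t',e_{\varepsilon_t}-q_t\rangle+GL\sqrt{2T}.$$

Each term of the sum is bounded and has mean zero. □

## D Proof of Proposition 4

The first step below reproves Proposition 3 of SYP. The remainder replaces their Proposition 4.

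*Proof.* Fix $u\in\mathcal D$ and put $z_t=u\wedge\zeta_t$. We claim that

$$f_t(\varepsilon_t)-f_t(u)\le\tilde g_t(\varepsilon_t-z_t).$$

For $\varepsilon_t<\zeta_t$, this follows directly from (2). Otherwise $0\le\zeta_t-z_t\le\varepsilon_t-z_t$, and the left side equals

$$f_t(\zeta_t)-f_t(z_t)\le f_t'(\zeta_t)(\zeta_t-z_t)\le\tilde g_t(\varepsilon_t-z_t).$$

For $\varepsilon,\zeta\in\mathcal D$, define

$$Q(\varepsilon,\zeta)=\frac{\nu\,\big(\varepsilon-(u\wedge\zeta)\big)^2}{D^2\zeta}\in[0,1].$$

This function is continuous. Its derivative in $\zeta$ is $\nu D^{-2}(1-\varepsilon^2/\zeta^2)$ for $\zeta<u$, and $-\nu D^{-2}(\varepsilon-u)^2/\zeta^2$ for $\zeta>u$. Hence $Q$ is $(1/\nu)$-Lipschitz in $\zeta$.

The projection in (4) does not increase the distance to $z_t$, so

$$\begin{aligned}\tilde g_t(\varepsilon_t-z_t)&\le\frac{(\varepsilon_t-z_t)^2-(\varepsilon_{t+1}-z_t)^2}{2\eta_t}+\frac{\eta_tG^2}2\\&\le\frac B2\Big[\sqrt t\,\big(Q(\varepsilon_t,\zeta_t)-Q(\varepsilon_{t+1},\zeta_t)\big)+\frac1{\sqrt t}\Big].\end{aligned}$$

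Sum the brackets over $t$ and discard the final term $-\sqrt T\,Q(\varepsilon_{T+1},\zeta_T)$. The result is at most

$$\sum_{t=1}^T(\sqrt t-\sqrt{t-1})\,Q(\varepsilon_t,\zeta_t)+\sum_{t=2}^T\sqrt{t-1}\,\big(Q(\varepsilon_t,\zeta_t)-Q(\varepsilon_t,\zeta_{t-1})\big)+2\sqrt T.$$

The first sum is at most $\sqrt T$ and the second is at most $\sqrt T\,V_T/\nu$. Multiplying by $B/2$ proves the bound. □

## E Verification of the Counterexamples

### E.1 Proof of Theorem 5

*Proof.* We first verify Table 1 by induction, for arbitrary thresholds in $[1,4]$.

- If $t$ is odd and $w_t=0$, then $r_t=4$ and $\widehat w_{t+1}(\varepsilon)=4-\varepsilon$. The minimizer in (1) is $\Pi_{[0,10]}[\widehat w_{t+1}(\varepsilon)+11]=10$. Since $h_t(10)=0$, we get $f_t(\varepsilon)=\frac12(6+\varepsilon)^2$.
- If $t$ is even and $w_t=10$, then $r_t=2$ and $\widehat w_{t+1}(\varepsilon)=12-(\varepsilon\wedge2)\le11$. The minimizer is $\Pi_{[0,10]}[\widehat w_{t+1}(\varepsilon)-11]=0$. Since $h_t(0)=0$, we get $f_t(\varepsilon)=\frac12\big(12-(\varepsilon\wedge2)\big)^2$.

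All slopes have absolute value at most $11$, so both assumptions hold.

Next we show that $\varepsilon_t=1$ for every even $t$. The step size is $\eta_t=2\zeta_t/(G\sqrt t)$. In an odd round, $\tilde g_t=6+\varepsilon_t\ge7$, including when $\varepsilon_t=4$. Thus the threshold decreases by at least $56/(G\sqrt t)$ before projection. This gives $\varepsilon_2=1$ when $\varepsilon_1=1$. For $G=11$, it gives $\varepsilon_2=1$ from any start, because $56/11>3$.

Suppose that $t$ is even and $\varepsilon_t=1$. Then $\tilde g_t=-11$, so $\varepsilon_{t+1}\le1+44/(G\sqrt t)$. Since $56/\sqrt{t+1}\ge44/\sqrt t$ for $t\ge2$, the next step returns to $\varepsilon_{t+2}=1$.

APAS therefore pays at least $49/2$ in each odd round and exactly $121/2$ in each even round, for a total of at least $85$ per pair of rounds. The fixed threshold $2$ pays $32+50=82$ per pair. Hence $R_T\ge3T/2$ for even $T$. □

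The loss of a pair of rounds has slope $2\varepsilon-6<0$ on $(1,2)$ and slope $6+\varepsilon>0$ on $(2,4)$. This confirms the value $\varepsilon^\star=2$ used in Section 4.1.

### E.2 Proof of Proposition 6

*Proof.* Take $N=1$, $\mathcal W=\mathbb R$ and $x_t=1$. Given $a\in\{-G,G\}$ and $\zeta\in\mathcal D$, choose $y_t=w_t-\zeta$ and $h_t(w)=(1+c)aw$. Then

$$\widehat w_{t+1}(\varepsilon)=w_t-\frac{[\zeta-\varepsilon]_+}{1+c}.$$

Since $\min_w\{bw+(w-v)^2/(2\lambda)\}=bv-\lambda b^2/2$, we obtain $f_t(\varepsilon)=a(\varepsilon\wedge\zeta)+\text{const}$. This loss satisfies Assumption 2.

Let $\mu=(\nu+D)/2$. The rule is deterministic and uses only earlier data, so we may construct round $t$ with knowledge of $\varepsilon_t$:

| Case | $(a,\zeta)$ | $f_t(\varepsilon_t)-f_t(\nu)$ | $f_t(\varepsilon_t)-f_t(D)$ |
|---|---|---|---|
| $\varepsilon_t\ge\mu$ | $(G,\mu)$ | $GL/2$ | $0$ |
| $\varepsilon_t<\mu$ | $(-G,D)$ | $\ge-GL/2$ | $\ge GL/2$ |

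In both cases,

$$f_t(\varepsilon_t)-\tfrac13f_t(\nu)-\tfrac23f_t(D)\ge GL/6.$$

Summing over $t$ and using $\min_u\sum_tf_t(u)\le\frac13\sum_tf_t(\nu)+\frac23\sum_tf_t(D)$ gives $R_T\ge GLT/6$. □
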